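# HOW MUCH HISTORY DOES ACCELERATION NEED? A MEMORY TRADE-OFF FOR STRONGLY CONVEX ASYNCHRONOUS FEDERATED LEARNING WITH NOISY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An asynchronous server can reuse old client updates, but storing each one takes as much space as the model. We determine how much acceleration a given amount of storage permits. There are $N$ stateless clients, which arrive uniformly at random and return one stochastic gradient with staleness at most $\tau$. Their average objective is smooth and strongly convex, with condition number $\kappa$. After subtracting each client's gradient at the optimum, the responses have relative variance at most $\omega\ge1$. For sufficiently large dimension $d$ and heterogeneity, and $m$ at least polylogarithmic, the minimax number of arrivals for a server with $md$ bits is

$$\widetilde\Theta\Big(N+\sqrt\kappa\,\big(\tau+\omega+N\min\{1,\omega/m\}\big)\Big).$$

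The lower bound covers arbitrary randomized and nonlinear server rules. Thus, up to logarithms, a history of length $m\le\omega$ cannot improve on synchronous Nesterov acceleration. The same conclusion holds at accuracy $\varepsilon$ under the usual variance bound $\sigma^2$ when $m\le\sigma^2/(L\varepsilon)$, where $L$ is the smoothness constant. The proof uses gradient noise, and does not settle the case of exact gradients.

## 1 INTRODUCTION

In asynchronous federated learning, the server processes client responses as they come in (Xie et al., 2019; Nguyen et al., 2022). A response can mislead the server in two ways. It was computed at an old model, and it describes one client's objective. The second error persists at the optimum, where the client gradients cancel only on average.

Stored updates can remove this error. SAGA (Defazio et al., 2014), FedVARP (Jhunjhunwala et al., 2022), and CA2FL (Wang et al., 2024) keep one vector per client. ClusterFedVARP and FedSteer (Zhang et al., 2026) compress that table. HERA (Anonymous, 2027) applies Anderson mixing to a short window of residuals. Its analysis shows that a safeguarded correction preserves the rate of the base method, and gives conditions for improvement in a single step. It leaves the following question open:

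*How much faster can any server become by keeping a history of a given size?*

We answer this question, up to logarithms, for strongly convex objectives with relative gradient noise and uniform arrivals. Memory is measured in bits, so the answer also covers sketches, quantized caches, running sums, and coordinatewise normalization.

**Related work.** Without a memory limit, smooth strongly convex finite sums have complexity $\widetilde\Theta(N+\sqrt{N\kappa})$ (Woodworth & Srebro, 2016; Lan & Zhou, 2018). Delay forces a term $\tau\sqrt\kappa$ (Arjevani et al., 2020). When all client gradients vanish at the optimum, strong growth permits $\widetilde O(\omega\sqrt\kappa)$ samples (Vaswani et al., 2019). None of these results charges for storage.

Known memory–query lower bounds concern a single convex function at accuracy polynomially small in the dimension (Marsden et al., 2022; Menart et al., 2026). Our dimension is much larger than the number of queries, and the need for memory comes from heterogeneity. To our knowledge, no earlier bound shows that limited memory forces the product $N\sqrt\kappa$.

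The lower bound builds on the chain of Nesterov (2004) and on hiding its coordinates in random directions (Woodworth & Srebro, 2016; Carmon et al., 2020). It uses the square-root Lasso penalty of Belloni et al. (2011). Simchowitz et al. (2018) track weak correlations with a hidden vector, and Peng et al. (2026) spread a weak signal over all components of a finite sum. Our streaming lemma is related to data-processing bounds for distributed estimation (Braverman et al., 2016). Its proof reveals a random subset of variables, as in the pinning arguments of Montanari (2008) and Raghavendra & Tan (2012).

**Contributions.**

- We prove a lower bound for every server with $md$ bits, in polynomially large dimension and with sufficiently heterogeneous clients. It holds even when the clients differ only by linear terms and the noise is isotropic Gaussian.
- We match it up to logarithms under relative variance $\omega\ge1$. Writing $a\wedge b=\min\{a,b\}$, the cost of heterogeneity per accelerated step is $N\wedge(N\omega/m)$ arrivals.
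- Under bounded variance and $m\le\sigma^2/(L\varepsilon)$, we show that synchronous minibatch acceleration is minimax optimal up to logarithms, under the same size conditions.

**Notation.** Norms are Euclidean or spectral, and $[N]=\{1,\dots,N\}$. The letters $C$ and $c_*$ denote positive absolute constants that may change between occurrences. We write $I(\cdot\,;\cdot)$ for mutual information in nats. A tilde hides polylogarithmic factors in $N,\kappa,\omega,\tau$, $LR^2/\varepsilon$, $\zeta^2/(L\varepsilon)$ and, where present, $\sigma^2/(L\varepsilon)$.

## 2 FROM RESIDUAL HISTORIES TO BOUNDED-MEMORY SERVERS

### 2.1 Asynchronous arrivals

Let $f=N^{-1}\sum_i f_i$ on $\mathbb R^d$. At step $k$ the server dispatches a model $x_k$. It then receives a client identity $i_k$, a snapshot index $s_k\le k$, and one stochastic gradient $g_k$ of $f_{i_k}$ at $x_{s_k}$. This is the information carried by one local SGD step. Clients keep no state between visits.

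### 2.2 Server memory

A *server with memory $m$* has a state $W_k$ taking at most $2^{md}$ values, with

$$x_k=X_k(W_k),\qquad W_{k+1}=U_k(W_k,i_k,s_k,g_k).$$

The maps are arbitrary measurable functions. They may depend on the problem parameters and on a random seed that is not counted as memory. After $K$ arrivals the output is $x_K$.

At fixed precision, an Anderson window of $p$ records together with momentum and RMS vectors has $m=O(p)$. A per-client cache has $m=O(N)$.

### 2.3 What a lower bound must exclude

Suppose that $\nabla f_i=\nabla f+b_i$, with large offsets $b_i$ summing to zero. A server that stores $m$ offsets can use an $m/N$ fraction of its arrivals. Two other strategies are harder to rule out.

First, the server can store a few coordinates of every offset. It then quickly finds a vector weakly correlated with the gradient, and can rescale that vector to probe further. Second, it can combine many responses in one running sum and wait for later arrivals to cancel their offsets.

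We handle the first strategy by showing that weak correlations decay geometrically along a suitable convex chain. For the second, we bound what a memory state would reveal if a random subset of the offsets were disclosed.

## 3 ACCELERATION WITH MATCHED HISTORY

The upper bound combines a snapshot correction (Johnson & Zhang, 2013), acceleration under strong growth (Vaswani et al., 2019), and recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). The history supplies the second gradient that a snapshot correction needs. Put

$$S=\lceil\log_2\kappa\rceil,\qquad \theta=\frac1{100(S+2)^2},\qquad b=\lceil2\omega/\theta\rceil .$$

### 3.1 Gradient estimates

Whenever the server changes the dispatched model, it ignores the next $\tau$ arrivals. All later responses are then evaluated at the new model.

A *pass* at $x$ averages $\lceil\omega/(\theta N)\rceil$ responses from each client. It needs one accumulator and $N$ counters.

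A *history* consists of $p\le N$ slots. Each holds the identity and response of a separate arrival at a snapshot $\tilde x$. When client $i$ responds at $x$, the server selects at most one unused slot holding $i$, each with probability $1/Q$. Here $Q$ is a logarithmic bound on the number of slots with the same identity. After $b$ matches, the estimate is

$$\widehat g(x)=\tilde g+\frac1b\sum_{\text{matches}}\big(g_i(x)-g_i(\tilde x)\big),\tag{1}$$

where $\tilde g$ is a pass at $\tilde x$. The used slots are then refilled at $\tilde x$. If $p<2b$, the server instead takes $\widehat g(x)$ to be a pass at $x$.

### 3.2 Accelerated steps

Let $\phi$ be $\lambda$-strongly convex and $\bar L$-smooth, and put $q=\frac12\sqrt{\lambda/\bar L}$. Given an estimate $g$ of $\nabla\phi(y)$, one step is

$$y=\frac{x+qz}{1+q},\qquad x^+=y-\frac{g}{2\bar L},\qquad z^+=(1-q)z+qy-\frac q\lambda g.\tag{2}$$

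**Algorithm 1** Acceleration with $p$ matched records

1. Set $\tilde x=0$. Repeat steps 2–4 for $\lceil\log_4(2+2L^2R^2/(\mu\varepsilon))\rceil$ phases.
2. Compute $\tilde g$, fill the history, and set $w_0=\tilde x$.
3. For $s=0,\dots,S$, take $\lambda=\lambda_s=2^s\mu$ and $\bar L=3L$. Run $\lceil q^{-1}\ln(16\kappa^2/\theta)\rceil$ steps of (2) from $x=z=w_s$, with $g=\widehat g(y)+\sum_{u<s}\lambda_u(y-w_{u+1})$. Call the final $x$-iterate $w_{s+1}$.
4. Set $\tilde x=w_{S+1}$.
5. Output $\tilde x$.

## 4 COMPLEXITY ANALYSIS

### 4.1 Relative noise

**Assumption 4.1.** *The objective $f$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Its minimizer satisfies $\|x^\star\|\le R$.*

**Assumption 4.2.** *The index $s_k$ is determined by the past and satisfies $0\le k-s_k\le\tau$. Given the past, $i_k$ is uniform on $[N]$. The response is a fresh draw of $g_{i_k}(x_{s_k})$, where $\mathbb E g_i(x)=\nabla f_i(x)$.*

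**Assumption 4.3.** *We have $N^{-1}\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2$ and, for every $x$,*

$$\frac1N\sum_{i=1}^N\mathbb E\big\|g_i(x)-\nabla f_i(x^\star)-\nabla f(x)\big\|^2\le\omega\|\nabla f(x)\|^2 .$$

For $\zeta=0$, Assumption 4.3 is the strong growth condition. The parameter $\omega$ covers both sampling noise and differences in curvature. For example, convex $L$-smooth clients with exact gradients satisfy it with $\omega=\kappa$.

Let $K_m$ be the least $K$ for which some server with memory $m$ guarantees $\mathbb Ef(x_K)-f(x^\star)\le\varepsilon$ under these assumptions.

**Theorem 4.1** (Lower bound). *Let $\kappa\ge C$, $\omega>0$, $m\ge1$, and*

$$\varepsilon\le\mu R^2/36,\qquad \zeta^2\ge N(1+\omega)L\varepsilon,\qquad d\ge(N+\kappa+\omega+\tau)^C.$$

*With $\Lambda=\ln(N\kappa(1+\omega))$,*

$$K_m\ge c_*\left[N+\frac{\sqrt\kappa}{\Lambda}\left(\tau+1+\frac\omega\Lambda+N\min\Big\{1,\frac{\omega}{m\Lambda^3}\Big\}\right)\right].$$

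*This remains true if every $f_i$ must be $L$-smooth and $\mu$-strongly convex, every $f_i-f$ must be linear, and the noise must be isotropic Gaussian with total variance at most $\omega\min\{\|\nabla f(x)\|^2,L\varepsilon\}$.*

**Theorem 4.2** (Upper bound). *Suppose Assumptions 4.1–4.3 hold, with $\omega\ge1$ and $1\le p\le N\le d$. A finite-precision implementation of Algorithm 1 uses $\widetilde O(pd)$ bits and has expected error at most $\varepsilon$ after*

$$\widetilde O\Big(N+\sqrt\kappa\,\big(\tau+\omega+N\min\{1,\omega/p\}\big)\Big)$$

*arrivals.*

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, let $\omega\ge1$ and let $m$ exceed a sufficiently large polylogarithmic quantity. Then*

$$K_m=\widetilde\Theta\Big(N+\sqrt\kappa\,\big(\tau+\omega+N\min\{1,\omega/m\}\big)\Big).$$

For $\tau\le\omega\le N$, there are three regimes.

| Memory | Arrivals, up to logarithms | Optimal method |
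|---|---|---|
| $m\le\omega$ | $N\sqrt\kappa$ | Synchronous passes |
| $\omega\le m\le N$ | $N+(N\omega/m)\sqrt\kappa$ | Matched history |
| $m\ge N$ | $N+\omega\sqrt\kappa$ | History of $N$ records |

In this range, attaining the unlimited-memory complexity takes $\widetilde\Theta(\min\{N,\omega\sqrt\kappa\})$ model-sized records.

### 4.2 Bounded variance

The next result uses the smoothness, variance, and heterogeneity assumptions of the HERA analysis, together with strong convexity.

**Corollary 4.2.** *Replace Assumption 4.3 by the following conditions: each $f_i$ is $L$-smooth, $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$, and $N^{-1}\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. Suppose the numerical hypotheses of Theorem 4.1 hold with $\omega=m$. If $m$ exceeds a sufficiently large polylogarithmic quantity and $m\le\sigma^2/(L\varepsilon)$, then the minimax number of arrivals is*

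$$\widetilde\Theta\left((N+\tau)\sqrt\kappa+\frac{\sigma^2}{\mu\varepsilon}\right).$$

*It is attained by synchronous minibatch acceleration with a constant number of stored vectors.*

Appendix A proves Theorem 4.1. Appendix B proves the remaining statements.

## 5 CONCLUSION

Under relative gradient noise, the worst-case benefit of history is determined by its size. A history shorter than the noise level gives at most a logarithmic gain over waiting for every client. Beyond that level the gain is linear in memory, until delay, noise, or the cost of one pass dominates. No mixing rule or compression scheme changes this trade-off by more than logarithmic factors.

## A LOWER BOUND PROOFS

### A.1 Auxiliary estimates

For a standard Gaussian vector $\xi$ and any random variable $Y$,

$$\mathbb E\|\mathbb E[\xi\mid Y]\|^2\le2I(\xi;Y).\tag{3}$$

This follows from the Donsker–Varadhan inequality with linear test functions.

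**Lemma A.1** (Streaming through unknown offsets). *Let $b_1,\dots,b_N\sim\mathcal N(0,\beta^2I_d)$, $\xi_k\sim\mathcal N(0,I_d)$, and $i_k\sim\mathrm{Unif}[N]$ all be independent. Let $(W_0,b)$ be independent of $(\xi_k,i_k)_{k\ge0}$. Suppose that*

$$W_{k+1}=U_k\big(W_k,\ i_k,\ b_{i_k}+a_k(W_k)\xi_k\big),\qquad |a_k|\le\beta/\sqrt N,$$

*and that each $W_k$ takes at most $2^M$ values. Then, for $1\le t\le N/8$,*

$$\mathbb E\Big\|\mathbb E\Big[\sum_{k<t}\xi_k\Bigm|W_t\Big]\Big\|^2\le640\,\frac tN\,(M+d)\log_2(2N).$$

*Proof.* For $A\subseteq[N]$, define

$$\mathcal G_k^A=\sigma\big(W_k,i_0,\dots,i_{k-1},(b_j)_{j\in A}\big),\qquad S_{k,i}=\sum_{u<k:\,i_u=i}\xi_u,\qquad T_k^A=\sum_{i\notin A}S_{k,i}.$$

Let $\Phi_k(A)=\mathbb E\|\mathbb E[T_k^A\mid\mathcal G_k^A]\|^2$, and let $\Phi_k(r)$ be its average over sets of size $r$. It suffices to bound $\Phi_t(0)$.

*One arrival.* Fix $k$ and $A$, with $|A|=r\le N/2$. Write

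$$\mathcal G=\mathcal G_k^A,\qquad y_i=b_i+a_k(W_k)\xi_k,\qquad \delta_i(Y)=\mathbb E\big\|\mathbb E[Y\mid\mathcal G,y_i]-\mathbb E[Y\mid\mathcal G]\big\|^2.$$

The field $\mathcal G_{k+1}^A$ is contained in $\sigma(\mathcal G,i_k,y_{i_k})$. If $i_k\in A$, the sum $T^A_k$ is unchanged and the observation gives no information about it. If $i_k=i\notin A$, then $T_{k+1}^A=T_k^{A\cup\{i\}}+S_{k,i}+\xi_k$. Orthogonality of conditional expectations gives

$$\Phi_{k+1}(A)\le\Phi_k(A)+\frac1N\sum_{i\notin A}\Big[2\delta_i\big(T_k^{A\cup\{i\}}\big)+4\delta_i(S_{k,i})+4\delta_i(\xi_k)\Big].\tag{4}$$

For the first term, put $\nu_i=\mathbb E[S_{k,i}\mid\mathcal G]$ and $\nu=\sum_{i\notin A}\nu_i$. The observation $y_i$ is a function of $\mathcal G$, $b_i$, and independent noise. Hence

$$\delta_i\big(T_k^{A\cup\{i\}}\big)\le\Phi_k(A\cup\{i\})-\mathbb E\|\nu-\nu_i\|^2,\qquad \sum_{i\notin A}\|\nu-\nu_i\|^2\ge(N-r-2)\|\nu\|^2 .$$

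For the second term, let $n_i$ be the number of earlier visits of client $i$. Enlarging the conditioning gives

$$\delta_i(S_{k,i})\le\mathbb E\big\|\mathbb E[S_{k,i}\mid W_k,b,i_0,\dots,i_{k-1}]\big\|^2.$$

Given $b$ and the identities, the vectors $S_{k,i}/\sqrt{n_i}$ with $n_i>0$ are independent standard Gaussians. Apply (3) to their concatenation. Since $\mathbb E2^{n_i}\le e^{k/N}\le2$,

$$\sum_i\delta_i(S_{k,i})\le2M\,\mathbb E\max_in_i\le2M\log_2(2N).$$

For the third term, $\mathbb E\|y_i\|^2\le d\beta^2(1+1/N)$. Writing $\mathsf h$ for differential entropy, the Gaussian maximum-entropy bound gives

$$I(\xi_k;\mathcal G,y_i)=\mathsf h(y_i\mid\mathcal G)-\mathsf h(b_i\mid\mathcal G)\le\frac d{2N}+I(b_i;\mathcal G).$$

The offsets are independent, so $\sum_{i\notin A}I(b_i;\mathcal G)\le M$. By (3), $\sum_{i\notin A}\delta_i(\xi_k)\le d+2M$.

In the first term of (4), whose summands are nonnegative, replace $1/N$ by $1/(N-r)$. Averaging over $A$ yields

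$$\Phi_{k+1}(r)\le2\Phi_k(r+1)-\Phi_k(r)+\frac8N\Phi_k(r)+\ell,\qquad \ell=\frac{16(M+d)\log_2(2N)}N.\tag{5}$$

*Summing over $r$.* Define $w_k(r)=(N/2-2k-r)_+$ and $\Psi_k=\sum_{r\ge0}w_k(r)\Phi_k(r)$. The weights are convex in $r$, so

$$2w_{k+1}(r-1)-w_{k+1}(r)\le w_{k+1}(r-2)=w_k(r).$$

Multiplying (5) by $w_{k+1}(r)$ and summing gives $\Psi_{k+1}\le(1+8/N)\Psi_k+\ell N^2/4$. Since $\Psi_0=0$ and $t\le N/8$, we obtain $\Psi_t\le e\,t\ell N^2/4$.

Finally, drop the revealed offsets from the conditioning and apply Jensen's inequality to the random set $A$. This gives $\Phi_t(r)\ge(1-r/N)^2\Phi_t(0)$. As $w_t(r)\ge(N/4-r)_+$,

$$\Psi_t\ge\frac9{16}\cdot\frac{N^2}{32}\,\Phi_t(0).$$

Therefore $\Phi_t(0)\le40t\ell$. □

**Lemma A.2.** *Let $Z\sim\mathcal N(0,\nu^2I_d)$. A procedure with side information independent of $Z$ observes $\|Z\|$ and makes at most $q\le d/2$ adaptive linear measurements of $Z$. If $P$ projects onto the span of the measured directions, then $\mathbb E\|PZ\|^2\le2q\nu^2$.*

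*Proof.* Orthonormalize the directions. By induction, given the observations so far, the unmeasured component of $Z$ is uniform on a sphere in a subspace of dimension at least $d/2$. Each new coordinate therefore has second moment at most $\mathbb E\|Z\|^2/(d/2)=2\nu^2$. □

### A.2 The hard instance

We work in normalized units and rescale in Appendix A.4. Set

$$n=\lfloor\sqrt{\kappa/2}\rfloor,\quad G=n^{-1/2},\quad h=\lceil\log_2(5/G^3)\rceil,\quad \eta=2^{-h-3},\quad J=\Big\lfloor\frac n{16h}\Big\rfloor-1 .$$

For $\kappa\ge C$, we have $J\ge2$, $J\ge c_*\sqrt\kappa/\Lambda$, and $\eta\le1/64$.

Let $V$ have independent columns $v_1,\dots,v_{n-1}\sim\mathcal N(0,I_d/d)$. For $c\in\mathbb R^{n-1}$, put $c_0=1$, $c_n=0$, and

$$D(x,c)=\Big(\|x-Vc\|^2+\sum_{l=0}^{n-1}(c_l-c_{l+1})^2\Big)^{1/2},\qquad F(x)=G\min_c\big\{D(x,c)+G^3\|c\|_1\big\}.$$

Cauchy–Schwarz gives $D\ge G$. As a function of $c$, $D$ is the norm of an injective affine map that never vanishes. It is therefore coercive and strictly convex, and the minimizer is unique.

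The function $F$ is convex by partial minimization. Fixing $c$ at its optimal value for $x$ gives an upper bound on $F$ that touches at $x$ and has Hessian at most $(G/D)I\preceq I$. Thus $F$ is 1-smooth. With $r=x-Vc$,

$$\nabla F(x)=Gr/D,\qquad\|\nabla F(x)\|\le G.$$

The minimizer is characterized by

$$\langle v_l,r\rangle+c_{l-1}+c_{l+1}-2c_l\in G^3D\,\partial|c_l|,\qquad1\le l<n.\tag{6}$$

Independently draw $b_i\sim\mathcal N(0,\beta^2I_d)$ with $\beta^2=N\omega G^2/(25d)$, and let $\bar b$ be their mean. Let $b^\circ$ be a point nearest to $\bar b$ in a fixed $G^3/4$-net of the ball of radius $\sqrt\omega\,G$. The net can be chosen so that $b^\circ$ takes $O(d\Lambda)$ bits. Define

$$f_i(x)=F(x)+\tfrac12G^4\|x\|^2+\langle b_i-b^\circ,x\rangle.$$

Each $f_i$ is 2-smooth and $G^4$-strongly convex. With a fresh standard Gaussian $\xi$, its response is

$$g_i(x)=\nabla f_i(x)+\sqrt{\omega/d}\,\min\{\|\nabla F(x)\|/5,\ \|\nabla f(x)\|\}\,\xi.\tag{7}$$

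Let $\mathcal V$ be the event

$$\|V^\top V-I\|\le\eta,\qquad\|\bar b-b^\circ\|\le G^3/4,\qquad N^{-1}\textstyle\sum_i\|b_i\|^2\le N\omega G^2/2.$$

We have $\mathbb E\|V^\top V-I\|_{\mathrm F}^2\le2n^2/d$. Chebyshev's inequality and the assumption on $d$ give $\Pr(\mathcal V)\ge0.9$.

Fix $j\in\{0,h,\dots,(J-1)h\}$. Let $\hat x$ be the normalized component of $x$ orthogonal to $v_1,\dots,v_j$, or zero if that component vanishes. Call $x$ *$j$-quiet* if

$$|\langle v_{j+a},\hat x\rangle|\le2^{-a-1},\qquad1\le a\le h.\tag{8}$$

Call it *$j$-good* if also $|\langle v_l,\hat x\rangle|\le\eta$ for every $l>j+h$.

**Lemma A.3** (Locality). *On $\mathcal V$, the minimizer $c$ at a $j$-good point satisfies*

$$|c_{j+a}|\le4\cdot2^{-a}\|r\|\quad(1\le a\le h),\qquad c_l=0\quad(l>j+h).$$

*Proof.* Let $c$ minimize over vectors supported on $[j+h]$. We prove the decay bound for this vector and then verify (6) at the remaining indices.

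Write $r=w-V'c'$, where $w=x-\sum_{l=1}^jc_lv_l$ and primes select the indices $j+1,\dots,j+h$. Split $w$ into its components along $\hat x$ and in the span of $v_1,\dots,v_j$. The Gram bound gives

$$|\langle v_l,w\rangle|\le\big(|\langle v_l,\hat x\rangle|+2\eta\big)\|w\|\quad(l>j),\qquad\|V'^\top w\|\le\big(12^{-1/2}+2\eta\big)\|w\|\le\|w\|/3.$$

Consequently,

$$\|r\|^2\ge\|w\|^2+(1-\eta)\|c'\|^2-\tfrac23\|w\|\|c'\|\ge\tfrac14\big(\|w\|^2+\|c'\|^2\big).$$

Both $\|w\|$ and $\|c'\|$ are thus at most $2\|r\|$. It follows that

$$|\langle v_l,r\rangle+c_l|\le\big(2|\langle v_l,\hat x\rangle|+6\eta\big)\|r\|,\qquad l>j.\tag{9}$$

For $l=j+a$ with $a\le h$, multiply (6) by the sign of $c_l$. Then (8) and (9) give

$$3|c_l|\le|c_{l-1}|+|c_{l+1}|+2\cdot2^{-a}\|r\|.$$

Let $A=\max_{1\le a\le h}2^a|c_{j+a}|$. If the maximum occurs at $a=1$, then $A\le2\|c'\|\le4\|r\|$. Otherwise $3A\le2A+A/2+2\|r\|$, and again $A\le4\|r\|$.

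For $l>j+h$, the left side of (6) has absolute value at most

$$(8\eta+4\cdot2^{-h})\|r\|=5\cdot2^{-h}\|r\|\le G^3D.$$

Hence the restricted minimizer is the global minimizer. □

**Lemma A.4.** *On $\mathcal V$, we have $\|x^\star\|\le3/G$. Every $j$-good point satisfies $f(x)-f(x^\star)\ge G^2$ and $\|\nabla F(x)\|\le5\|\nabla f(x)\|$.*

*Proof.* Take $c_l=1-l/n$. Then $\|Vc\|\le1/G$ and $F(Vc)\le2G^2$, so $f(x^\star)\le\frac{11}4G^2$. Since $F\ge0$, the number $u=G\|x^\star\|$ satisfies $u^2/2-u/4\le11/4$. Thus $u\le3$.

At a $j$-good point, the minimizing chain drops from 1 to 0 within $j+h+1\le n/16$ links. Therefore $F(x)\ge4G^2$. The other terms of $f$ sum to at least $-G^2/32$, which proves the gap bound.

Strong convexity now gives $\|\nabla f(x)\|\ge\sqrt2G^3$ and $G^4\|x-x^\star\|\le\|\nabla f(x)\|$. Hence

$$\|\nabla F(x)\|\le\|\nabla f(x)\|+G^4\|x\|+G^3/4\le2\|\nabla f(x)\|+\tfrac{13}4G^3\le5\|\nabla f(x)\|.\qquad\square$$

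### A.3 The duration of one stage

We define a *truncated response* that uses only $v_1,\dots,v_{j+h}$. At a query $x$, compute $c$, $r$, and $D$ from the minimization restricted to $[j+h]$. Let $\tilde c_a$ be $c_{j+a}$ clipped to absolute value at most $4\cdot2^{-a}\|r\|$. Return

$$b_i-b^\circ+G^4x+\frac GD\Big(x-\sum_{l=1}^jc_lv_l-\sum_{a=1}^h\tilde c_av_{j+a}\Big)+\varsigma\xi,\qquad\varsigma=\sqrt{\frac\omega d}\,\frac{G\|r\|}{5D}.\tag{10}$$

By Lemmas A.3 and A.4, this equals (7) on $\mathcal V$ at every $j$-good query. Also, $\varsigma\le\beta/\sqrt N$ always holds.

Fix the server's seed and an integer $t\ge1$. The *truncated run* has zero staleness and $J$ stages, indexed by $j=0,h,\dots,(J-1)h$. Stage $j$ answers up to $t$ queries using (10), with its own independent supply of identities and noise. It ends *early* if it meets a query that is not $j$-quiet before answering $t$ queries. That query is passed unanswered to the next stage.

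**Proposition A.1.** *Each stage ends early with probability at most $1/10$, provided that*

$$t\le c_*\frac\omega\Lambda\qquad\text{or}\qquad t\le c_*N\min\Big\{1,\frac\omega{m\Lambda^3}\Big\}.\tag{11}$$

*Proof.* Fix a stage $j$ and $a\in[h]$. Let $E_a$ be the event that it ends early at a query violating condition $a$ of (8). Put

$$\gamma=\sqrt d\,v_{j+a},\qquad\alpha=20\cdot2^{-a}/\sqrt\omega.$$

The standard Gaussian $\gamma$ is independent of all earlier stages. On $E_a$, let $X=\operatorname{sign}(\langle\gamma,\hat x\rangle)\hat x$ at the stopping query, and let $X=0$ otherwise. Then

$$\mathbb E\|X\|^2=\Pr(E_a),\qquad\mathbb E\langle X,\gamma\rangle\ge2^{-a-1}\sqrt d\,\Pr(E_a).\tag{12}$$

The term of (10) containing $v_{j+a}$ equals $\varsigma\vartheta\alpha\gamma$ for some $\vartheta\in[-1,1]$, with $\vartheta=0$ if $r=0$. Without changing the law of the run, generate the noise at step $u$ of the stage as

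$$\xi_u=\vartheta\xi'_u+\sqrt{1-\vartheta^2}\,\xi''_u,$$

where $\xi'_u,\xi''_u$ are independent standard Gaussians. Define

$$Y_u=\alpha\gamma+\xi'_u,\qquad\Xi=\sum_{u<t}\xi'_u,\qquad Z=\gamma-\alpha\Xi .$$

We bound the correlations of $X$ with $Z$ and with $\Xi$ separately.

*Correlation with $Z$.* We have $\operatorname{Cov}(Z,Y_u)=0$, so $Z\sim\mathcal N(0,(1+t\alpha^2)I)$ is independent of $(Y_u)$. Moreover,

$$(1+t\alpha^2)\gamma=Z+\alpha\textstyle\sum_uY_u.$$

Give a simulator $(Y_u)$ and all underlying randomness other than $\gamma$ and $(\xi'_u)$. The coefficients in (10) and the tests (8) depend only on the Gram matrix of $x,v_1,\dots,v_{j+h}$. Apart from these scalars, $\gamma$ and $\xi'_u$ enter the response only through $\varsigma\vartheta Y_u$.

The simulator can therefore run the stage from $\|Z\|$ and the inner products of $Z$ with $\sum_uY_u$, the other $v_l$, and the queries. These are at most $n+t$ measurements, and their span contains $X$. By Lemma A.2,

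$$\mathbb E\langle X,Z\rangle\le\sqrt{2(n+t)(1+t\alpha^2)\Pr(E_a)}.$$

*Correlation with $\Xi$.* Now condition on $V$ and $(\xi''_u)$. Add the server's step counter, $b^\circ$, and a stopping flag to its state, and freeze this state when the stage ends. It has $M\le(m+C\Lambda)d$ bits.

Each response is a known function of the state plus $b_i+\varsigma\vartheta\xi'_u$. The coefficient $\varsigma\vartheta$ is also a function of the state, and $X$ is a function of the final state $W_t$. Put $\Phi=\mathbb E\|\mathbb E[\Xi\mid W_t,V,\xi'']\|^2$. Then

$$\mathbb E\langle X,\Xi\rangle\le\sqrt{\Phi\Pr(E_a)}.$$

We always have $\Phi\le td$. For $t\le N/8$, Lemma A.1 also gives $\Phi\le Ctdm\Lambda^2/N$.

Combining both correlation bounds with (12) yields

$$\Pr(E_a)\le\frac{3200\,\Phi}{\omega d}+\frac{4^{h+2}(n+t)(1+t\alpha^2)}d.$$

Sum over $a\le h=O(\Lambda)$. Under either condition in (11), the first terms total at most $1/20$ when $c_*$ is small. Both conditions imply $t\alpha^2\le CN$, and $4^h=O(n^3)$. The assumption on $d$ therefore bounds the second terms by $1/20$. □

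### A.4 Proof of Theorem 4.1

*Memory and noise.* Let $t\ge1$ satisfy (11), and suppose $K<Jt/2$. Extend the server by letting it repeat $x_K$. By Proposition A.1 and Markov's inequality, at least half the stages run for their full length with probability at least $0.8$. In that case the truncated run answers all of $x_0,\dots,x_K$.

The run through stage $j$ is independent of each $v_l$ with $l>j+h$. By Chebyshev's inequality and a union bound, every answered query is good for its stage, except with probability $Jtn/(d\eta^2)\le0.1$.

Use the same identities and Gaussian vectors in the true run. On these events and $\mathcal V$, the two runs agree by induction. Lemma A.4 then gives

$$\Pr\big(\mathcal V\text{ and }f(x_K)-f(x^\star)\ge G^2\big)\ge0.6.$$

This holds for every seed. Averaging shows that some fixed instance in $\mathcal V$ has expected error at least $0.6G^2$.

*Delay.* Take $s_k=\max\{0,k-\tau\}$ and suppose $K\le(J-1)(\tau+1)$. Answer snapshot $x_u$ by (10) with $j=h\lceil u/(\tau+1)\rceil$. Every response received before $x_u$ is dispatched has a smaller value of $j$. Thus $x_u$ is independent of all $v_l$ with $l>j$. The same union bound makes each $x_u$ good, so some instance again has expected error at least $0.6G^2$.

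*Scaling.* Replace $f_i(x)$ by $Af_i(x/\rho)$, where $AG^2=4\varepsilon$ and $AG^4/\rho^2=\mu$, and scale the responses accordingly. The strong convexity is then $\mu$, and the smoothness is at most $2\mu n^2\le L$. By Lemma A.4, $\|x^\star\|^2\le36\varepsilon/\mu\le R^2$.

Since $(A/\rho)^2G^2\le2L\varepsilon$, the noise variance is at most $\omega\min\{\|\nabla f\|^2,L\varepsilon\}$. The squared heterogeneity is at most $N\omega L\varepsilon$ at every point. The clients differ by linear terms, so Assumption 4.3 holds. The expected errors above become $2.4\varepsilon$.

*One pass.* Let $z=\pm6\sqrt{\varepsilon/\mu}\,e_1$ with a uniform sign. Take exact gradients of

$$f_1(x)=\tfrac\mu2\|x\|^2-N\mu\langle z,x\rangle,\qquad f_i(x)=\tfrac\mu2\|x\|^2\quad(i>1).$$

Here $x^\star=z$, and the squared heterogeneity is at most $36N\mu\varepsilon\le NL\varepsilon$. If $K\le N/2$, client 1 is unseen with probability at least $1/2$. On that event the expected error is at least $18\varepsilon$.

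Take the largest of these lower bounds. If an upper limit in (11) is below one, the corresponding term is dominated by the delay bound. □

## B UPPER BOUND PROOFS

### B.1 Auxiliary estimates

**Lemma B.1.** *In (2), suppose that $g$ is conditionally unbiased and has conditional second moment at most $2\|\nabla\phi(y)\|^2+\sigma_0^2$. Let $x_\phi$ minimize $\phi$, and put $\mathcal E=\phi(x)-\phi(x_\phi)+\frac\lambda2\|z-x_\phi\|^2$. Then*

$$\mathbb E\mathcal E_k\le(1-q)^k\mathcal E_0+q\sigma_0^2/\lambda.$$

*Proof.* Condition on the past and write $v=\nabla\phi(y)$. Smoothness gives

$$\mathbb E\phi(x^+)\le\phi(y)-\frac{\|v\|^2}{4\bar L}+\frac{\sigma_0^2}{8\bar L}.$$

Since $q(z-y)=y-x$ and $q^2=\lambda/(4\bar L)$,

$$\frac\lambda2\mathbb E\|z^+-x_\phi\|^2\le\frac\lambda2\big[(1-q)\|z-x_\phi\|^2+q\|y-x_\phi\|^2\big]-\big\langle v,(1-q)(y-x)+q(y-x_\phi)\big\rangle+\frac{\|v\|^2}{4\bar L}+\frac{\sigma_0^2}{8\bar L}.$$

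Add these inequalities. Convexity at $x$ and strong convexity at $x_\phi$ give $\mathbb E\mathcal E^+\le(1-q)\mathcal E+\sigma_0^2/(4\bar L)$. Iterating proves the claim. □

For one phase, condition on $\tilde x$ and set $\Gamma^2=\|\nabla f(\tilde x)\|^2+\mu\varepsilon$.

**Lemma B.2.** *Outside an event of any prescribed inverse-polynomial probability, the estimates of Section 3.1 agree with ideal estimates satisfying*

$$\mathbb E[\widehat g(x)\mid\text{past}]=\nabla f(x)+e,\qquad\operatorname{Var}(\widehat g(x)\mid\text{past})\le\theta\big(\|\nabla f(x)\|^2+\Gamma^2\big).\tag{13}$$

*Here $e$ is fixed during the phase, $\mathbb E\|e\|^2\le\theta\Gamma^2$, and the past excludes unused slots. Outside the same event, initialization takes $\widetilde O(N+\omega+\tau)$ arrivals and each estimate takes $\widetilde O(\tau+\omega+N\min\{1,\omega/p\})$.*

*Proof.* By Assumption 4.3, a pass at $x$ is unbiased with variance at most $\theta\|\nabla f(x)\|^2$. Coupon collection completes it in $\widetilde O(N+\omega+\tau)$ arrivals with high probability. This proves the case $p<2b$, with $e=0$.

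For $p\ge2b$, consider an ideal process that selects each unused slot with probability $1/(NQ)$ per arrival, regardless of its contents. Its unused records remain independent fresh samples at $\tilde x$. The real process has the same transition law until some identity occupies more than $Q$ slots. At any fixed time this has probability at most $N/Q!$ in the ideal process, so logarithmic $Q$ suffices.

The ideal summands in (1) are independent, with mean $\nabla f(x)-\nabla f(\tilde x)$. The terms $\nabla f_i(x^\star)$ cancel, so each has variance at most $2\omega(\|\nabla f(x)\|^2+\|\nabla f(\tilde x)\|^2)$. This proves (13) with $e=\tilde g-\nabla f(\tilde x)$.

At least $p/2$ slots are always unused. Collecting $b$ matches thus takes $\widetilde O(bNQ/p)$ arrivals with high probability. Refilling and changing models take another $b+2\tau$. □

### B.2 Proof of Theorem 4.2

*One phase.* Work first with ideal estimates and exact arithmetic. Define

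$$\phi_s(x)=f(x)+\langle e,x\rangle+\sum_{u<s}\frac{\lambda_u}2\|x-w_{u+1}\|^2.$$

This function is $\lambda_s$-strongly convex and $3L$-smooth. Let $w_s^\star$ be its minimizer, and put

$$\delta_s=\lambda_s\|w_{s+1}-w_s^\star\|,\qquad A_s=\|e\|+2\sum_{u<s}\delta_u.$$

Strong convexity gives $\|w_{s+1}^\star-w_s^\star\|\le\delta_s/(2\lambda_s)$. Therefore

$$\|\nabla f(w_s^\star)\|\le\|e\|+\sum_{u<s}\lambda_u\Big(\frac{\delta_u}{\lambda_u}+\sum_{l=u}^{s-1}\frac{\delta_l}{2\lambda_l}\Big)\le A_s.$$

The gradient of $\phi_s-f$ is $\lambda_s$-Lipschitz, and $\lambda_s\|y-w_s^\star\|\le\|\nabla\phi_s(y)\|$. Hence

$$\|\nabla f(y)\|\le2\|\nabla\phi_s(y)\|+A_s.$$

By (13) and $8\theta\le1$, Lemma B.1 applies with $\sigma_0^2=\theta(2A_s^2+\Gamma^2)$.

We also have $\|\nabla\phi_s(w_s)\|\le2\kappa(A_s+\Gamma)$. For $s=0$ this is immediate, and for $s\ge1$ it follows from $\nabla\phi_s(w_s)=\nabla\phi_{s-1}(w_s)$. Since $\mathcal E_0\le\|\nabla\phi_s(w_s)\|^2/\lambda_s$, the prescribed number of steps gives

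$$\mathbb E[\delta_s^2\mid\text{past}]\le3\theta(A_s^2+\Gamma^2).$$

Let $a_s=(\mathbb EA_s^2)^{1/2}+\Gamma$. Then $a_0\le(1+\sqrt\theta)\Gamma$, and Minkowski's inequality gives $a_{s+1}\le(1+4\sqrt\theta)a_s$. Thus $a_{S+1}\le e^{0.4}\Gamma\le\frac32\Gamma$.

Since $\lambda_S\ge L$, we have $\|\nabla f(w_{S+1})\|\le A_S+\delta_S\le A_{S+1}$. Consequently,

$$\mathbb E\|\nabla f(w_{S+1})\|^2\le\tfrac14\big(\|\nabla f(\tilde x)\|^2+\mu\varepsilon\big).$$

After all phases, $\mathbb E\|\nabla f(\tilde x)\|^2\le\mu\varepsilon$, so the expected error is at most $\varepsilon/2$. There are $\widetilde O(\sqrt\kappa)$ estimates, and Lemma B.2 gives the arrival bound.

*Finite precision.* The method stores $p+O(S+1)$ vectors and $\widetilde O(N)$ further bits. Round each stored vector without bias to a grid of spacing $\delta/\sqrt d$. Each rounding adds independent centered noise of norm at most $\delta$.

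Rounding records and accumulators adds a polynomial multiple of $\delta^2$ to the second-moment bounds in Lemma B.2. Rounding $x$ and $z$ has the effect of adding $O(L^2\delta^2)$ to $\sigma_0^2$ in Lemma B.1. For inverse-polynomial $\delta$, both are covered by the term $\theta\mu\varepsilon$ in $\theta\Gamma^2$, which Lemma B.2 did not use.

Lemma B.1 and Assumption 4.3 bound the second moments of all stored vectors polynomially. By Markov's inequality and a union bound, these vectors lie in a ball of polynomial radius $P$ with high probability. A grid point in that ball takes $O(d\log(P/\delta))$ bits.

The server outputs zero if a vector leaves the ball, the arrival budget is exceeded, or an identity occupies more than $Q$ slots. Choose the limits so that these events have total probability at most $\varepsilon/(LR^2)$. They add at most $\varepsilon/2$ to the expected error. □

### B.3 Proofs of the corollaries

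For Corollary 4.1, choose $p=\min\{N,\lfloor m/\mathrm{polylog}\rfloor\}$ so that Theorem 4.2 fits in $md$ bits, and compare with Theorem 4.1.

For the lower bound in Corollary 4.2, apply Theorem 4.1 with $\omega=m$. Its instances have variance at most $mL\varepsilon\le\sigma^2$, giving $\widetilde\Omega((N+\tau)\sqrt\kappa)$.

For the statistical term, give every client $\frac\mu2\|x-z\|^2$, with $z=\pm6\sqrt{\varepsilon/\mu}\,e_1$ and noise $\mathcal N(0,\sigma^2)e_1$. The two response laws have Kullback–Leibler divergence $72\mu\varepsilon/\sigma^2$ per arrival. If $K\le\sigma^2/(144\mu\varepsilon)$, Pinsker's inequality shows that the output has the wrong sign with probability at least $1/4$. Its expected error then exceeds $\varepsilon$.

For the upper bound, apply (2) to $f$, averaging $n_0=\lceil4q\sigma^2/(\mu N\varepsilon)\rceil$ responses per client at each step. Lemma B.1, with $\sigma_0^2=\sigma^2/(Nn_0)$, gives error $\varepsilon/2$ after $\widetilde O(1/q)$ steps. Each step takes $\widetilde O(\tau+Nn_0)$ arrivals. Rounding as above completes the proof. □

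## C LIMITATIONS

The memory term in Theorem 4.1 vanishes with the noise level. We do not determine the trade-off for exact gradients, or for bounded variance when $m>\sigma^2/(L\varepsilon)$. The bounds leave logarithmic gaps, and the lower bound needs polynomially large dimension and the stated heterogeneity.

The model has uniform arrivals and one gradient per visit. It excludes client-side state, several local steps per response, and evaluation of two models during one visit. Algorithm 1 needs the problem parameters and client identities. We do not claim that HERA's Anderson fit attains its rate.
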